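\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RL}{\mathbb{RL}}
\newcommand{\RH}{\mathbb{RH}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asmp}{Assumption}

\title{\LARGE \bf A Saddle-Point Proof of Incremental Gain Bounds via Differential IQC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
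We give a short proof of the theorem of Wang and Manchester that bounds the incremental $L_2$ gain of an uncertain nonlinear system by a pointwise linear matrix inequality. The setting is theirs: a well-posed loop with smooth solution families, a nominal system of finite differential gain, and a bounded causal uncertainty satisfying differential integral quadratic constraints with positive-negative multipliers. We assume either that the shifted storage matrix is positive semidefinite, as it is in their theorem, or that the nominal system is contracting. The proof continues the loop signals beyond a finite horizon to a saddle point of the constraint, and feeds one continued signal to each subsystem. It uses no $J$-spectral factorization, Riccati equation or homotopy. A scalar example shows that the bound can fail when neither alternative holds.
\end{abstract}

\section{Introduction}
Integral quadratic constraints (IQCs) \cite{MR} describe a difficult component of a feedback loop by an inequality on its inputs and outputs. A linear matrix inequality (LMI) then supplies an opposite inequality for the rest of the loop. The obstacle to combining the two is that an IQC is in general ``soft''. It concerns square-integrable signals on an infinite horizon, and the loop signals are not known in advance to be of this kind.

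One way around the obstacle is the homotopy of \cite{MR}. Its incremental version \cite{CKFS} first obtains a uniform gain bound along a path of systems and then applies the small-gain theorem repeatedly. The other way is to pass to finite horizons. Megretski \cite{Meg} did this for the uncertainty by a minimax theorem, under an extra condition on the factorization of the multiplier. Seiler \cite{Sei} showed that the $J$-spectral factorization of a positive-negative multiplier gives both a ``hard'' (finite-horizon) IQC and a nonnegative storage function; see also \cite{VS}. Pfifer and Seiler \cite{PS} extended this to parameter-varying systems, and Carrasco and Seiler \cite{CS} to pairs of nonlinear operators. The terminal-cost theorem of Scherer and Veenman \cite{SV} has a very short proof, but deriving its hypotheses from a soft IQC again involves an indefinite Riccati equation. Factorization remains the tool in recent comparisons of soft and hard constraints \cite{BKAD}.

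Contraction analysis \cite{LS} compares solutions of a nonlinear system by integrating estimates for its linearization. Wang and Manchester \cite{WM} brought IQCs into this setting. Their main theorem \cite[Th.~6]{WM} gives incremental and global $L_2$-gain bounds, and its substance lies in the differential bound \cite[Prop.~5]{WM}. The proof sketched there follows \cite{PS}. It solves a Riccati equation, builds a $J$-spectral factorization and transforms the LMI. It then needs two further facts, that the new IQC is hard and that the new storage matrix is positive semidefinite.

In this paper we replace all of these steps by one observation. Stop the loop at time $T$ and continue its two signals to a saddle point of the IQC form. Give one continued signal to the uncertainty and the other to the nominal system. By causality each responds with a continuation of the opposite signal, so the saddle inequality compares the soft IQC directly with the original LMI. We prove the theorem in this way under the standing assumptions of \cite{WM}, in two cases. The first has a contracting nominal system and no sign condition on the storage matrix. The second has the semidefinite shifted storage matrix of \cite[Th.~6]{WM}. In \cite[Prop.~5]{WM} that semidefiniteness is presented as a consequence of an input-output bound on the nominal system. We show that such a bound alone does not suffice.

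The ingredients have clear precedents. Altering the future of a signal and viewing the IQC as a game are ideas from \cite{Meg,Sei}. Our construction of the saddle point is the coercivity argument in the proof of \cite[Th.~3.2]{Meg}. The closest argument is that of \cite[Sec.~4]{CS}, which bounds the two subsystems by the upper and lower values of the game, and then uses a $J$-spectral factorization to make both values zero. Our contribution is to use the saddle point itself as a pair of test inputs, so that no value has to be identified. The final integration along a path is taken from \cite{WM}.

Section~\ref{sec:back} fixes terminology and Section~\ref{sec:diqc} constructs the saddle point. Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:ex} contains the example.

\section{Background}\label{sec:back}

\subsection{Notation}
We write $\Lc_2$ for the real Hilbert space of square-integrable vector signals on $[0,\infty)$, with norm $\|\cdot\|$, and $\Lc_{2e}$ for the locally square-integrable signals. The signal $(u)_T$ equals $u$ on $[0,T]$ and zero afterwards. Once $T$ is fixed, a \emph{continuation} of $u\in\Lc_{2e}$ is any signal in $\Lc_2$ that agrees with $u$ on $[0,T]$. A prime denotes transposition, and $\Psi^\sim(s)=\Psi(-s)'$. The proper real rational matrices without poles on the imaginary axis form $\RL_\infty$, and the stable ones form $\RH_\infty$.

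\subsection{Differential and Incremental $L_2$ Gain}
Consider a system with state $x$, input $d$ and output $e$, and let $\rho$ collect all its signals. A \emph{solution family} is a family of solutions $\overline\rho(\cdot,s)$, $s\in[0,1]$, that can be differentiated in $s$. This means that the tangent $\delta_\rho=\partial\overline\rho/\partial s$ lies in $\Lc_{2e}$, solves the linearized equations, and has integral $\overline\rho(\cdot,1)-\overline\rho(\cdot,0)$ over $s$.

\begin{dfn}[\cite{WM}]
The number $\alpha>0$ is an \emph{incremental} $L_2$-gain bound if all pairs of solutions satisfy, for every $T>0$,
\[
\|(e_1-e_0)_T\|^2\le\alpha^2\|(d_1-d_0)_T\|^2+b(x_0(0),x_1(0)),
\]
where $b\ge0$ and $b(x,x)=0$. It is a \emph{global} bound with respect to a solution $\rho^*$ if this is required only for $\rho_0=\rho^*$. It is a \emph{differential} bound if all solutions of the linearized equations satisfy, for every $T>0$,
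\[
\|(\delta_e)_T\|^2\le\alpha^2\|(\delta_d)_T\|^2+\beta(x(0),\delta_x(0)),
\]
where $\beta\ge0$ and $\beta(x,0)=0$.
\end{dfn}

\subsection{Integral Quadratic Constraints}
Let $\Pi=\Psi^\sim M\Psi\in\RL_\infty$ be a multiplier, where $\Psi\in\RH_\infty$ and $M=M'$ are arbitrary. For $u=\col(v,w)\in\Lc_2$, let $z=\Psi u$ be the response of the filter from zero initial state. By Parseval's theorem,
\begin{equation}\label{eq:q}
q(v,w):=\int_0^\infty z'Mz\,dt=\frac1{2\pi}\int_{-\infty}^{\infty}\hat u^*\Pi\hat u\,d\omega .
\end{equation}
Thus $q(u)=\langle u,Ku\rangle$, where $K=\Psi^*M\Psi$ is a bounded self-adjoint operator on $\Lc_2$. We denote the diagonal blocks of $\Pi$ by $\Pi_{vv}$ and $\Pi_{ww}$.

\section{Differential IQC}\label{sec:diqc}
Let $\varDelta:\Lc_{2e}\to\Lc_{2e}$ be causal and \emph{locally bounded} in the sense of \cite{WM}, that is, Lipschitz in the truncated norms uniformly in $T$. Its differential is
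\[
\partial\varDelta(v;\delta_v)=\limsup_{s\to0^+}\frac{\varDelta(v+s\delta_v)-\varDelta(v)}{s}.
\]
Each quotient is causal in $\delta_v$, and hence so is $\partial\varDelta(v;\cdot)$.

\begin{dfn}[\cite{WM}]
The operator $\varDelta$ satisfies the \emph{differential IQC} ($\delta$-IQC) with multiplier $\Pi$ at $v\in\Lc_{2e}$ if, for every $\delta_v\in\Lc_2$, the signal $\delta_w=\partial\varDelta(v;\delta_v)$ is in $\Lc_2$ and $q(\delta_v,\delta_w)\ge0$.
\end{dfn}

The only fact about multipliers that we need is the following.

\begin{prop}\label{prop:saddle}
Suppose that $\Pi_{vv}\ge\epsilon I$ and $\Pi_{ww}\le-\epsilon I$ on the imaginary axis, with $\epsilon>0$. Fix $T>0$. Any $\delta_v,\delta_w\in\Lc_{2e}$ have continuations $\delta_v^\circ,\delta_w^\circ$ such that
\begin{equation}\label{eq:saddle}
q(\delta_v^\circ,\tilde\delta_w)\le q(\delta_v^\circ,\delta_w^\circ)\le q(\tilde\delta_v,\delta_w^\circ)
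\end{equation}
for all continuations $\tilde\delta_v$ of $\delta_v$ and $\tilde\delta_w$ of $\delta_w$.
\end{prop}

\begin{proof}
Let $\Hc\subset\Lc_2$ consist of the pairs that vanish on $[0,T]$, and let $E$ be the orthogonal projection onto $\Hc$. For $\eta=\col(\eta_v,\eta_w)\in\Hc$ the cross terms cancel in
\[
\langle\col(\eta_v,-\eta_w),EK\eta\rangle=q(\eta_v,0)-q(0,\eta_w)\ge\epsilon\|\eta\|^2 .
\]
So $\|EK\eta\|\ge\epsilon\|\eta\|$. The self-adjoint operator $EK:\Hc\to\Hc$ therefore has closed range and trivial kernel, and is onto.

Put $u=(\col(\delta_v,\delta_w))_T$. Solve $EK\eta=-EKu$ for $\eta\in\Hc$, and set $u^\circ=\col(\delta_v^\circ,\delta_w^\circ):=u+\eta$. Then $Ku^\circ\perp\Hc$, so
\[
q(u^\circ+\zeta)=q(u^\circ)+q(\zeta)\qquad\text{for all }\zeta\in\Hc .
\]
Take $\zeta=\col(0,\tilde\delta_w-\delta_w^\circ)$, for which $q(\zeta)\le0$, and then $\zeta=\col(\tilde\delta_v-\delta_v^\circ,0)$, for which $q(\zeta)\ge0$.
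\end{proof}

\section{Robust Contraction Analysis}\label{sec:main}

\subsection{Problem Statement}
The uncertain system $\Fc_u(G,\varDelta)$ is obtained by imposing $w=\varDelta(v)$ on the nominal system
\[
G:\quad\dot x=f(x,w,d),\quad v=g(x,w,d),\quad e=h(x,w,d),
\]
where $f,g,h$ are smooth. Along a solution of $G$, the differential dynamics are
\begin{equation}\label{eq:dG}
\begin{bmatrix}\dot\delta_x\\ \delta_v\\ \delta_e\end{bmatrix}
=\frac{\partial(f,g,h)}{\partial(x,w,d)}
\begin{bmatrix}\delta_x\\ \delta_w\\ \delta_d\end{bmatrix}.
\end{equation}
The linearized closed loop is \eqref{eq:dG} together with $\delta_w=\partial\varDelta(v;\delta_v)$. We make the assumptions of \cite{WM}. The first is implicit there, in the proof of Theorem~6, and the other two collect Assumptions~1--4 of that paper.

\begin{asmp}\label{as:wp}
Each initial state and input $d$ determine a unique solution of $\Fc_u(G,\varDelta)$ on $[0,\infty)$. When the initial state follows a smooth path and $d$ follows a line segment, these solutions form a solution family.
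\end{asmp}

\begin{asmp}\label{as:G}
$G$ has a differential $L_2$-gain bound from $\col(w,d)$ to $\col(v,e)$. In particular, along any solution of $G$ on $[0,\infty)$, each initial state and each pair of $\Lc_2$ inputs determine a solution of \eqref{eq:dG} with outputs in $\Lc_2$.
\end{asmp}

\begin{asmp}\label{as:D}
$\varDelta$ is causal and locally bounded, and at every $v$ it satisfies the $\delta$-IQCs with multipliers $\Pi_1,\dots,\Pi_N$. Here $\Pi_1=\diag(I,-I)$, and $\Pi_{k,vv}\ge0$ and $\Pi_{k,ww}\le0$ on the imaginary axis for all $k$.
\end{asmp}

We call $G$ \emph{contracting} if there are $C,\mu>0$ such that, along every solution of $\dot x=f(x,0,0)$, the solutions of
\begin{equation}\label{eq:hom}
\dot\delta_x=\frac{\partial f}{\partial x}(x,0,0)\,\delta_x
\end{equation}
satisfy $|\delta_x(t)|\le Ce^{-\mu(t-\tau)}|\delta_x(\tau)|$ for $t\ge\tau$.

\subsection{Robust Performance Condition}
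Let $\Pi_k=\Psi_k^\sim M_k\Psi_k$ with $\Psi_k\in\RH_\infty$. Given $\lambda_1>0$ and $\lambda_2,\dots,\lambda_N\ge0$, put
\[
\Psi=\col(\Psi_1,\dots,\Psi_N),\quad M=\diag(\lambda_1M_1,\dots,\lambda_NM_N).
\]
From now on $q$ is the form \eqref{eq:q} of $\Pi=\Psi^\sim M\Psi=\sum_k\lambda_k\Pi_k$. By Assumption~\ref{as:D}, $\varDelta$ satisfies the $\delta$-IQC with this multiplier, and Proposition~\ref{prop:saddle} applies with $\epsilon=\lambda_1$.

Let a minimal, hence stable, realization of $\Psi$ have state $\delta_\psi$, input $\col(\delta_v,\delta_w)$ and output $\delta_z$. With $\delta_\chi=\col(\delta_x,\delta_\psi)$ and $\xi=\col(\delta_\chi,\delta_w,\delta_d)$, its series connection with \eqref{eq:dG} has the form
\begin{equation}\label{eq:ext}
\dot\delta_\chi=\A\delta_\chi+\B_w\delta_w+\B_d\delta_d,\quad
\delta_z=\Zc\xi,\quad\delta_e=\Ec\xi,
\end{equation}
with coefficients depending on $(x,w,d)$. The condition of \cite[Prop.~5]{WM}, which we need only in non-strict form, is
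\begin{equation}\label{eq:LMI}
\begin{bmatrix}
P\A+\A'P+\dot P&P\B_w&P\B_d\\
\B_w'P&0&0\\
\B_d'P&0&-\alpha^2I
\end{bmatrix}+\Ec'\Ec+\Zc'M\Zc\le0 .
\end{equation}
Here $P(x)$ is a smooth symmetric matrix function and $\dot P$ is its derivative along $f$. Multiplying by $\xi'$ and $\xi$ shows that $V=\delta_\chi'P(x)\delta_\chi$ satisfies
\begin{equation}\label{eq:diss}
\dot V+\delta_z'M\delta_z+|\delta_e|^2\le\alpha^2|\delta_d|^2
\end{equation}
along every solution of \eqref{eq:ext}, whatever the inputs. Let $P_{11}$ be the block of $P$ that acts on $\delta_x$.

\begin{prop}\label{prop:diff}
Let Assumptions~\ref{as:wp}--\ref{as:D} hold, and let \eqref{eq:LMI} hold for all $(x,w,d)$. Suppose that either
\begin{itemize}
\item[(i)] $G$ is contracting, or
\item[(ii)] $P(x)\ge\diag(0,X)$ for all $x$, for some constant symmetric matrix $X$ acting on $\delta_\psi$.
\end{itemize}
Then every $\Lc_{2e}$ solution of the linearized closed loop satisfies
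\begin{equation}\label{eq:dgain}
\|(\delta_e)_T\|^2\le\alpha^2\|(\delta_d)_T\|^2+V_0\qquad\text{for all }T>0,
\end{equation}
where $V_0=\delta_x(0)'P_{11}(x(0))\delta_x(0)$. In particular, $\alpha$ is a differential $L_2$-gain bound for $\Fc_u(G,\varDelta)$.
\end{prop}

\begin{proof}
Fix $T$, and take $\delta_v^\circ,\delta_w^\circ$ from Proposition~\ref{prop:saddle}.

\emph{Feed $\delta_v^\circ$ to the uncertainty.} By causality, $\tilde\delta_w:=\partial\varDelta(v;\delta_v^\circ)$ is a continuation of $\delta_w$. The $\delta$-IQC gives
\begin{equation}\label{eq:one}
q(\delta_v^\circ,\tilde\delta_w)\ge0 .
\end{equation}

\emph{Feed $\delta_w^\circ$ to the nominal system.} In case (i), change the underlying solution of $G$ by setting $w=d=0$ after time $T$. In case (ii), leave it as it is. Along this solution, run \eqref{eq:ext} from $\col(\delta_x(0),0)$ with inputs $\delta_w^\circ$ and $(\delta_d)_T$, and mark the resulting states and outputs with a tilde. Nothing has changed on $[0,T]$, so by Assumption~\ref{as:G}, $\tilde\delta_v$ and $\tilde\delta_e$ are continuations of $\delta_v$ and $\delta_e$. The stable filter has inputs in $\Lc_2$, so $\tilde\delta_\psi\to0$.

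It follows that $\liminf_{t\to\infty}\tilde V(t)\ge0$. Indeed, in case (ii), $\tilde V\ge\tilde\delta_\psi'X\tilde\delta_\psi\to0$. In case (i), $\dot x$ solves \eqref{eq:hom} after time $T$ and so decays exponentially. Hence $x$ exists for all time and is bounded, as are $P(x)$ and the Jacobians after $T$. Then $\tilde\delta_x$ is the state of an exponentially stable linear system with an $\Lc_2$ input, so $\tilde\delta_x\to0$ and $\tilde V\to0$.

Integrating \eqref{eq:diss} over $[0,\infty)$ now gives
\begin{equation}\label{eq:two}
q(\tilde\delta_v,\delta_w^\circ)+\|\tilde\delta_e\|^2\le\alpha^2\|(\delta_d)_T\|^2+V_0 .
\end{equation}

\emph{Compare.} By \eqref{eq:saddle} and \eqref{eq:one}, the first term in \eqref{eq:two} is nonnegative. The second is at least $\|(\delta_e)_T\|^2$. This proves \eqref{eq:dgain}, and we may take $\beta=\max\{V_0,0\}$.
\end{proof}

\begin{thm}\label{thm:main}
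Under the hypotheses of Proposition~\ref{prop:diff}, $\alpha$ is an incremental $L_2$-gain bound for $\Fc_u(G,\varDelta)$. If the $\delta$-IQCs in Assumption~\ref{as:D} are required only at the signals $v$ occurring in solution families through a given solution $\rho^*$, then $\alpha$ is a global $L_2$-gain bound with respect to $\rho^*$.
\end{thm}

\begin{proof}
Given solutions $\rho_0,\rho_1$, let $c$ be a smooth path from $x_0(0)$ to $x_1(0)$. By Assumption~\ref{as:wp}, the solutions with initial state $c(s)$ and input $d_0+s(d_1-d_0)$ form a family joining $\rho_0$ to $\rho_1$. Its tangent has $\delta_d=d_1-d_0$ and $\delta_x(0)=c_s:=dc/ds$, and $e_1-e_0=\int_0^1\delta_e\,ds$. The Cauchy--Schwarz inequality and \eqref{eq:dgain} yield
\begin{align*}
\|(e_1-e_0)_T\|^2&\le\int_0^1\|(\delta_e)_T\|^2\,ds\\
&\le\alpha^2\|(d_1-d_0)_T\|^2+\int_0^1c_s'P_{11}(c)c_s\,ds .
\end{align*}
Choose the straight path, and let $b$ be the positive part of the last integral. This proves the first claim. For the second, take $\rho_0=\rho^*$ and note that \eqref{eq:one} uses the $\delta$-IQCs only at the signal $v$ of the solution under consideration.
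\end{proof}

Theorem~\ref{thm:main} contains \cite[Th.~6]{WM}, with the same $\alpha$. That theorem assumes the conditions of \cite[Prop.~5]{WM}. It also assumes a dissipation inequality, on all families or on those through $\rho^*$, whose metric is built from $P-\diag(0,X)\ge0$ with $X$ a Riccati solution. This is an instance of (ii), so both of its conclusions follow from our first claim. We use neither that dissipation inequality nor the equation for $X$. In case (i), no matrix $X$ appears at all.

\section{Illustrative Example}\label{sec:ex}
Alternatives (i) and (ii) enter the proof only through $\liminf\tilde V\ge0$. The following example shows that Assumptions~\ref{as:wp}--\ref{as:D} and the strict LMI do not suffice without them. Thus \cite[Prop.~5]{WM} requires some such condition in addition to its input-output assumption on $G$.

Let $\varphi:\R\to[0,1]$ be smooth, not identically zero, and supported in $[0,1]$. Put $L=\max|\varphi_x|$, where the subscript denotes a derivative, and let $h(x)=\int_{-\infty}^{x-1}\varphi$. Consider
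\[
\dot x=f:=2+\varphi(x)\sin d,\qquad v=0,\qquad e=h(x),
\]
with $\varDelta=0$, $N=1$, $\lambda_1=1$ and $\Psi=I$. Assumptions~\ref{as:wp} and \ref{as:D} clearly hold. Since $\dot x\ge1$, the state spends at most one unit of time in each of $[0,1]$ and $[1,2]$. Gr\"onwall's inequality gives $|\delta_x(t)|\le e^L(|\delta_x(0)|+\|(\delta_d)_t\|)$. As $\delta_e=\varphi(x-1)\delta_x$, we obtain
\[
\|(\delta_e)_T\|^2\le2e^{2L}\big(|\delta_x(0)|^2+\|(\delta_d)_T\|^2\big),
\]
so Assumption~\ref{as:G} holds too.

For an arbitrary $\alpha>0$, set
\[
\kappa=2L+2,\qquad p(x)=\alpha^2e^{\kappa(x-1)},\qquad P=-p-h .
\]
By a Schur complement, the strict form of \eqref{eq:LMI} is equivalent to
\[
P_xf+2P\varphi_x\sin d+h_x^2+\alpha^{-2}P^2\varphi^2\cos^2d<0 .
\]
For $x\le1$ we have $h=h_x=0$ and $p\le\alpha^2$, so the left side is at most $(-\kappa+2L+1)p=-p<0$. For $x\ge1$ it equals $-2\kappa p-2h_x+h_x^2$, which is negative because $0\le h_x\le1$. The LMI is therefore feasible for every $\alpha>0$.

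However, start from $x(0)=0$ with the inputs $d_0=0$ and $d_1=1$. Then $x_0(t)=2t$, while $x_1(t)=2t+\sigma$ for $t\ge1/2$, with a constant $\sigma>0$. Since $h$ is nondecreasing and is not constant on $[1,2]$, we have $\|(e_1-e_0)_1\|>0$. No $\alpha$ below this number is an incremental bound. By the integration in the proof of Theorem~\ref{thm:main}, no such $\alpha$ is a differential bound either.

\section{Conclusion}
We proved the incremental and global gain bounds of Wang and Manchester by testing each subsystem at a saddle point of the IQC form. Under the standing assumptions, the argument covers their semidefinite shifted storage matrix, and it covers an arbitrary storage matrix when the nominal system is contracting. The passage from infinite to finite horizons requires only causality and the inversion of one self-adjoint operator that is bounded below.

\begin{thebibliography}{99}
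\bibitem{MR} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, pp.~819--830, 1997.

\bibitem{CKFS} T. Chaffey, A. Kharitenko, F. Forni, and R. Sepulchre, ``A homotopy theorem for incremental stability,'' arXiv:2412.01580, 2024.

\bibitem{Meg} A. Megretski, ``KYP lemma for non-strict inequalities and the associated minimax theorem,'' arXiv:1008.2552, 2010.

\bibitem{Sei} P. Seiler, ``Stability analysis with dissipation inequalities and integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~6, pp.~1704--1709, 2015.

\bibitem{VS} J. Veenman and C. W. Scherer, ``Stability analysis with integral quadratic constraints: A dissipativity based proof,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2013, pp.~3770--3775.

\bibitem{PS} H. Pfifer and P. Seiler, ``Less conservative robustness analysis of linear parameter varying systems using integral quadratic constraints,'' \emph{Int. J. Robust Nonlinear Control}, vol.~26, 2016.

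\bibitem{CS} J. Carrasco and P. Seiler, ``Conditions for the equivalence between IQC and graph separation stability results,'' arXiv:1704.04816, 2017.

\bibitem{SV} C. W. Scherer and J. Veenman, ``Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions,'' arXiv:1803.05804, 2018.

\bibitem{BKAD} E. Baron-Prada, J. P. J. Krebbekx, A. Anta, and F. D\"orfler, ``Scaled graph containment for feedback stability: Soft-hard equivalence and conic regions,'' arXiv:2604.05567, 2026.

\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

\bibitem{WM} R. Wang and I. R. Manchester, ``Robust contraction analysis of nonlinear systems via differential IQC,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019, pp.~6766--6771. Statement numbers refer to arXiv:1903.08806.
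\end{thebibliography}

\end{document}
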